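# Exponential Convergence Is Optimal for Well-Posed Finite-Dimensional Nash Equilibrium Seeking in Constrained Aggregative Games over Jointly Connected Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—On a connected network, a continuous-time protocol for distributed Nash equilibrium (DNE) seeking can be accelerated at will by raising its gains. For constrained aggregative games over jointly connected, weight-balanced networks, Liu and Huang obtained exponential convergence. We show that nothing faster can be guaranteed by any protocol that has $d$ real states per player and whose trajectories depend continuously on the game. Consider $N\ge3$ players, a connectivity window $T$, and private compact convex action sets in $\mathbb R^n$, with both the game and each player's local problem strongly monotone. For linear-quadratic games with $n\ge2$, the best worst-case exponent is
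$$\frac{1}{(N-2)T}\Big(\frac{\ln d}{n-1}+O(1)\Big)\qquad(d\to\infty).$$
The lower bound on the error holds even if all costs and the switching signal are public. For games with Lipschitz pseudo-gradients, $n-1$ is replaced by $n$. If the players' responses have Lipschitz derivatives of order $p\ge1$ near the equilibrium and $d$ is large enough, the optimal convergence is doubly exponential, of order exactly $p+1$ per $(N-2)T$ time units.

## I. Introduction

The speed of DNE seeking depends first on the communication network. Continuous-time protocols for fixed connected networks were given in, for example, [3], [4]. Their speed has no intrinsic limit, since multiplying all gains by a constant only rescales time. Fixed-time convergence has also been obtained on time-varying networks [5]. A jointly connected network, however, may be disconnected at every instant, and raising the gains does not make it switch sooner. Even so, finite-time consensus is possible while switching among disconnected graphs [6].

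The action sets matter as well. An unconstrained quadratic game is described by finitely many numbers, which the players can pass around. A private convex constraint has no such description, and is usually handled by projections, as in [3], [7].

For aggregative games, Liu and Huang treated jointly connected, weight-balanced networks without constraints in [2] and with constraints in [1]. The protocol of [1] has $3n$ states per player and converges exponentially. This leaves open whether larger gains, more states or nonlinear feedback could give superexponential or finite-time convergence. We answer this for all protocols with finitely many states whose trajectories depend continuously on the game. The contributions are as follows, for $N\ge3$.

1. Exponential convergence cannot be improved (Theorem 1). For $n\ge2$ this holds already with public quadratic costs and two private action sets. The consequences for [1] are given in Remark 3.
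2. The optimal exponent with $d$ states is determined up to a term bounded in $d$ (Theorem 2), for games with compact action sets and strongly monotone local problems. Its leading term is $\ln d/(\nu(N-2)T)$, where $\nu=n-1$ for linear-quadratic games with $n\ge 2$ and $\nu=n$ in general.
3. For games in this class with smoother responses, the optimal order of convergence is determined exactly once $d$ is large enough (Theorem 3).

The lower bounds transfer the pointer-chasing argument of communication complexity [16] to real-valued states, with a topological lemma in place of counting. Remark 5 compares them with earlier lower bounds.

Section II fixes the model, Section III contains the results and proofs, and Section IV concludes.

**Notations**: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. $\mathbb B(c,r)$ is a closed ball, $(a)_+=\max\{a,0\}$, and $I=[0,1]$. An $\epsilon$-net of a set is a finite subset that comes within $\epsilon$ of each of its points.

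## II. Preliminaries

### A. Game theory

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge3$. Player $i$ has private data $\omega_i=(U_i,\bar f_i,\phi_i)$. The action set $U_i\subset\mathbb R^n$ is nonempty, compact and convex, and $\bar f_i:\mathbb R^{2n}\to\mathbb R$ and $\phi_i:\mathbb R^n\to\mathbb R^n$ are $C^1$. The cost of player $i$ is $\bar f_i(x_i,\sigma(x))$, where $\sigma(x)=\frac1N\sum_j\phi_j(x_j)$. Put $U=\prod_iU_i$ and
$$J_i(x_i,s)=\nabla_{x_i}\bar f_i(x_i,s)+\tfrac1N\nabla\phi_i(x_i)\nabla_s\bar f_i(x_i,s),\qquad F(x)=\mathrm{col}\big(J_i(x_i,\sigma(x))\big).$$
Fix constants $0<\mu\le\frac12$, $\theta\ge3$, $\hat\theta\ge1$, $l\ge1$ and $\rho_0\ge5$.

**Assumption 1.** Each cost is convex in the player's own action. $F$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $U$. Each $J_i(x_i,\cdot)$ is $\hat\theta$-Lipschitz, and $\|\nabla\phi_i\|\le l$.

**Assumption 2.** For every $s$, $J_i(\cdot,s)$ is $\mu$-strongly monotone and $\theta$-Lipschitz on $\mathbb R^n$. Moreover, $\|x_i\|\le\rho_0$ and $\|\phi_i(x_i)\|\le\rho_0$ on $U_i$.

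A continuous strongly monotone variational inequality on a nonempty closed convex set has exactly one solution [19, Thm. 2.3.3]. Hence the game has a unique Nash equilibrium $x^*$, characterized by $(x-x^*)^{\rm T}F(x^*)\ge0$ for all $x\in U$. Write $\sigma^*=\sigma(x^*)$. Likewise, there is a unique *response* $R_i(s)\in U_i$ such that
$$(x_i-R_i(s))^{\rm T}J_i(R_i(s),s)\ge0\qquad\forall x_i\in U_i .$$
Put $\psi_i=\phi_i\circ R_i$. We consider three classes of games.

- $\mathfrak A$ consists of all games satisfying Assumptions 1 and 2.
- $\mathfrak Q$ consists of those in $\mathfrak A$ with quadratic $\bar f_i$ and linear $\phi_i$.
- $\mathfrak S_p$, for an integer $p\ge1$ and a fixed $\Lambda>0$, consists of those in $\mathfrak A$ whose $\psi_i$ have $\Lambda$-Lipschitz partial derivatives of order $p$ on $\mathbb B(\sigma^*,1)$.

Games *converge* if the $U_i$ converge in the Hausdorff metric, and the $\bar f_i$, the $\phi_i$ and their first derivatives converge locally uniformly.

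**Remark 1.** Assumption 1 collects the hypotheses on the game in [1]. Assumption 2 is additional. It shrinks the class, so our lower bounds apply a fortiori under the hypotheses of [1]. The matching protocols are claimed only under both assumptions.

### B. Graph theory

A network is a time-varying weighted digraph $\mathcal G(t)$ on $\mathcal V$, in which an edge $(j,i)$ lets $i$ hear $j$. Fix $0<\tau\le T$ and put
$$L=(N-2)T .$$

**Assumption 3.** $\mathcal G(t)$ is constant on intervals $[t_j,t_{j+1})$, with $t_0=0$ and $t_{j+1}-t_j\ge\tau$. At every instant, the incoming and outgoing weights at each node have the same sum. For every $t\ge0$, the union of the graphs over $[t,t+T]$ is strongly connected.

Components are taken with edge directions ignored. In a weight-balanced graph, each component is strongly connected.

All lower bounds use one *relay network*. Call $[kL,(k+1)L)$ epoch $k$. For even $k$, player 1 is the *speaker* and player 2 the *listener*; for odd $k$ the roles are exchanged. Each player $j\ge3$ is a *relay* and has a single undirected edge of weight one. In epoch $k$, this edge goes to the speaker before time $kL+(j-2)T$ and to the listener from then on.

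The graph always consists of two stars, centered at players 1 and 2. Exactly one relay changes sides at each positive multiple of $T$, so Assumption 3 holds. So does the network assumption of [1], with window $2T$ in the convention used there.

### C. Protocols

A *$d$-state protocol* for a class $\mathfrak C$ assigns trajectories $z_i(t)\in\mathbb R^d$ to every game in $\mathfrak C$ and every network satisfying Assumption 3. The first $n$ entries of $z_i$ are the action $x_i$. For each fixed network we require two properties.

- **(P1) Locality.** $z_i(0)$ depends only on $\omega_i$. If the graph is constant on $[t',t'')$ and $\Gamma$ is one of its components, then $(z_i(t''))_{i\in\Gamma}$ depends only on $(z_i(t'),\omega_i)_{i\in\Gamma}$.
- **(P2) Well-posedness.** For each $t$, $z_i(t)$ depends continuously on the game.

Let $E(t)=\sup_{t'\ge t}\|x(t')-x^*\|$. The *optimal exponent* $\lambda^*(\mathfrak C,d)$ is the supremum of all $\lambda\ge0$ for which some $d$-state protocol gives $E(t)=O(e^{-\lambda t})$ for every game in $\mathfrak C$ and every such network.

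**Remark 2.** The definition allows unbounded time-varying gains, non-Lipschitz feedback, jumps in time, advance knowledge of the switching, and unlimited communication within a component. It includes the protocol of [1], started from $s_i=v_i=0$ and the point of $U_i$ nearest the origin. It excludes rules, such as quantizers, that make the state discontinuous in the data. Some restriction of this kind is necessary, since one real number can otherwise encode all of $\omega_i$.

## III. Main Result

### A. A lower bound on the error

We need a notion of a set on which certain coordinates remain undetermined. Let $W$ be countable, $X\subset I^W$ compact and $S\subset W$. Following [18], call $X$ *$S$-universal* if every continuous $\varphi:X\to I^S$ has a *coincidence*, that is, a point $a\in X$ with $a|_S=\varphi(a)$. Part 3) of the next lemma adapts Gromov's covering argument for the width of fibers; see [17, Thm. 2.1].

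**Lemma 1.**

1) $I^W$ is $W$-universal.

2) An $S$-universal set $X$ is nonempty and is $S'$-universal for every $S'\subset S$. For $w\in S$ and $\alpha\in I$, the slice $\{a\in X:a_w=\alpha\}$ is $(S\setminus\{w\})$-universal.

3) Let $X$ be $S$-universal, let $S_1,\dots,S_{D+1}\subset S$ be disjoint, and let $M:X\to\mathbb R^D$ be continuous. Then some fiber $M^{-1}(y)$ is $S_q$-universal for some $q$.

*Proof.* Part 1) is the fixed point property of the Hilbert cube. In part 2), nonemptiness is immediate, and a map into $I^{S'}$ can be padded with zeros. A map on the slice extends to $X$ by Tietze's theorem, applied to each coordinate. Give the extension the constant $w$-coordinate $\alpha$. Its coincidence then lies in the slice.

Suppose that part 3) fails. For each $y\in M(X)$ and each $q$, Tietze's theorem gives a continuous $\varphi_{y,q}:X\to I^{S_q}$ with no coincidence on $M^{-1}(y)$. Coincidence sets are compact. Hence $y$ has a neighborhood $\mathcal O_y$ such that none of these $D+1$ maps has a coincidence on $M^{-1}(\mathcal O_y)$. By Lebesgue's number lemma, there is $\epsilon>0$ such that $Q\cap M(X)$ lies in some $\mathcal O_{y(Q)}$ for every cube $Q$ of side at most $\epsilon$.

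Let $\mathcal F_q$ be the family of pairwise disjoint closed cubes
$$\epsilon\Big(\zeta+\tfrac{q}{D+1}\mathbf 1+\big[\tfrac1{2D+2},\,1-\tfrac1{2D+2}\big]^D\Big),\qquad\zeta\in\mathbb Z^D .$$
A point $y$ is missed by $\mathcal F_q$ only if some coordinate of $y/\epsilon$ is at distance less than $\frac1{2D+2}$ from $\mathbb Z+\frac q{D+1}$. Each of the $D$ coordinates can do this for at most one $q$. So the $D+1$ families together cover $\mathbb R^D$.

Define $\varphi_q=\varphi_{y(Q),q}$ on $M^{-1}(Q)$ for the finitely many $Q\in\mathcal F_q$ that meet $M(X)$, and extend $\varphi_q$ continuously to $X$. By universality, some $a\in X$ is a coincidence of all the $\varphi_q$ at once. But $M(a)$ lies in a cube of some $\mathcal F_q$, over which $\varphi_q$ has no coincidence. ∎

We now construct games whose equilibrium is located by following a path in a tree. Fix integers $\nu\ge1$ and $p\ge0$, a number $0<\eta\le1/(240N)$, and $b=2Nd$. Set
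$$r_0=1,\qquad r_{k+1}=\tfrac12\eta\,b^{-1/\nu}r_k^{p+1}.\tag{1}$$
Choose points $e_1,\dots,e_b$ in the unit ball of $\mathbb R^\nu$ at mutual distances at least $b^{-1/\nu}$. They exist because a maximal set with this separation is a $b^{-1/\nu}$-net, and so has at least $b$ points by volume. Let $\gamma$ be a continuous map from $I$ to the unit ball with $\gamma(j/b)=e_j$.

For words $w$ over $\{1,\dots,b\}$ of length $k$, define
$$c_\emptyset=0,\qquad c_{wj}=c_w+\eta r_k^{p+1}e_j .$$
Let $O_w$ be the open ball with center $c_w$ and radius $r_k$. By (1),
$$\|c_{wj}-c_{wj'}\|\ge2r_{k+1}\quad(j\ne j'),\qquad O_{wj}\subset\mathbb B(c_w,r_k/2).\tag{2}$$

Take a smooth radial cutoff $\chi:\mathbb R^\nu\to I$ that equals 1 on $\mathbb B(0,\frac12)$ and is supported in the open unit ball, with $\|\nabla\chi\|\le5$ and $\|\nabla^2\chi\|\le20$. A mollified piecewise quadratic profile with transition width $0.45$ will do. For a parameter $a_w\in I$, put
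$$g_w(y)=\eta r_k^{p+1}\,\chi\big((y-c_w)/r_k\big)\,\gamma(a_w)^{\rm T}(y-c_w).$$
Let $W_1$ and $W_2$ be the sets of words of odd and even length, respectively. Words of length $k$ thus belong to the listener of epoch $k$. For $i=1,2$ and $a^i=(a_w)_{w\in W_i}\in I^{W_i}$, let $g_i=\sum_{w\in W_i}g_w$. For relays, let $g_i=0$.

We have $|g_w|\le\eta r_k$, $\|\nabla g_w\|\le6\eta r_k$ and $\|\nabla^2g_w\|\le30\eta$. By (2), at most one word of each length contributes at any point. So the series and its gradient converge uniformly in $(y,a^i)$, and $|g_i|\le2\eta$. The Hessian of $g_w$ vanishes outside the shell $O_w\setminus\mathbb B(c_w,r_k/2)$, and these shells are pairwise disjoint. Therefore $\nabla g_i$ is $30\eta$-Lipschitz.

Let $V_i(y)=\frac12\|y\|^2-2Ng_i(y)$, and let $H_i$ be its convex conjugate. The map $\nabla V_i$ is $\frac34$-strongly monotone, $\frac54$-Lipschitz, and equal to the identity outside the unit ball. Its inverse $\nabla H_i$ is therefore $\frac45$-strongly monotone and $\frac43$-Lipschitz, and both maps preserve the unit ball. Also $|H_i(x)-\frac12\|x\|^2|\le4N\eta\le\frac1{60}$.

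We define two families of games, each with $\phi_i(x_i)=x_i$.

*Private costs* ($n=\nu$). These are the Cournot games
$$U_i=\mathbb B(0,2),\qquad\bar f_i=H_i(x_i)-\tfrac1{2N}\|x_i\|^2+x_i^{\rm T}s .\tag{3}$$

*Private constraints* ($n=\nu+1$). Write $x_i=(x_i',\xi_i)$ and $s=(s',s_n)$. With $G_i(x')=H_i(x')-\frac14\|x'\|^2$ and $u_i=\sqrt{9+2G_i}$, let
$$U_i=\{\|x_i'\|\le1,\ u_i(x_i')\le\xi_i\le4\},\qquad\bar f_i=\big(\tfrac14-\tfrac1{2N}\big)\|x_i'\|^2+x_i'^{\rm T}s'+\tfrac12\xi_i^2 .\tag{4}$$

**Lemma 2.** The games (3) belong to $\mathfrak A$ and the games (4) to $\mathfrak Q$. Both depend continuously on $(a^1,a^2)$. Suppose that an infinite word $j_1j_2\cdots$ has prefixes $w_k$ with $a_{w_k}=j_{k+1}/b$ for all $k\ge0$. Then the vector of the first $\nu$ entries of $x_N^*$ lies in $\mathbb B(c_{w_k},r_k/2)$ for every $k$.

*Proof.* In (3), $J_i=\nabla H_i(x_i)+s$, so $F$ is $\frac45$-strongly monotone and $\frac73$-Lipschitz. In (4), $J_i=(\frac12x_i'+s',\xi_i)$, and these constants are $\frac12$ and $\frac32$.

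On the unit ball, $8\le u_i^2<16$ and $\|\nabla G_i\|\le\frac32$. Along any line parametrized by arc length, $u_i'$ is Lipschitz on that ball, and almost everywhere
$$u_iu_i''=G_i''-(G_i')^2/u_i^2\ge\tfrac3{10}-\tfrac9{32}>0 .$$
So $u_i$ is convex there, and $U_i$ is a convex subset of $\mathbb B(0,5)$. The remaining conditions of Assumptions 1 and 2 are immediate. The functions $g_i,\nabla g_i$, and hence $H_i,\nabla H_i,u_i$, depend continuously on $a^i$ in the uniform norm. This gives the continuity claim.

The map $\nabla g_1+\nabla g_2$ is a contraction with values in $\mathbb B(0,12\eta)$. Let $y$ be its fixed point. The average of the $N$ points $\nabla V_i(y)$ is $y-2y=-y$.

In (3), the actions $x_i=\nabla V_i(y)$ therefore give $J_i=0$. In (4), the actions $x_i'=\nabla V_i(y)$, $\xi_i=u_i(x_i')$ give
$$J_i=\big(\tfrac12x_i'-y,\ \xi_i\big)=\xi_i\big(-\nabla u_i(x_i'),\,1\big),$$
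which is an inward normal to the epigraph of $u_i$. In both cases these actions form the equilibrium. Since $g_N=0$, the first $\nu$ entries of $x_N^*$ equal $y$.

Finally, let $\bar y=\lim_kc_{w_k}$. Then $\|\bar y-c_{w_k}\|\le2\eta r_k\le r_k/2$. Only the words $w_k$ contribute at $\bar y$, and $\nabla g_{w_k}(\bar y)=c_{w_{k+1}}-c_{w_k}$. Summing over $k$ gives $\nabla g_1(\bar y)+\nabla g_2(\bar y)=\bar y$. Hence $y=\bar y$. ∎

The next proposition shows that a protocol can be held to one level of the tree per epoch.

**Proposition 1.** Consider a $d$-state protocol for a class containing family (3) or family (4). For some game of that family, on the relay network,
$$\|x(kL)-x^*\|\ge r_k/2\qquad\forall k\ge1 .$$

*Proof.* Let $D=(N-2)d$. The *message* of epoch $k$ is the list of relay states at the moments when they leave the speaker:
$$M_k=\big(z_j(kL+(j-2)T)\big)_{j=3}^N\in\mathbb R^D .$$

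Let $i$ be the speaker of epoch $k$. We first show that $M_k$ is determined by $a^i$ and $M_0,\dots,M_{k-1}$. The relays' data are fixed. Any relay that joins $i$ before time $(k+1)L$ arrives with a state recorded in an earlier message. Applying (P1) on successive intervals of length $T$ therefore determines the states in the component of $i$ at the end of each interval, up to time $(k+1)L$. These states include $M_k$.

Let $W_i(w)$ be the set of words in $W_i$ that begin with $w$. We construct words $w_k=j_1\cdots j_k$ and decreasing compact sets $X_k^i\subset I^{W_i}$, for $i=1,2$, such that:

- (a) $X_k^i$ is $W_i(w_k)$-universal;
- (b) on $X_k^1\times X_k^2$, the messages $M_0,\dots,M_{k-1}$ are constant, and $a_{w_{k'}}=j_{k'+1}/b$ for all $k'<k$.

For $k=0$, take the empty word and the full cubes.

Given stage $k$, let $i$ be the speaker and $i'$ the listener. By (b) and (P2), $M_k$ restricted to $X_k^1\times X_k^2$ is a continuous function of $a^i$ alone. Since $2(D+1)\le b$, we can apply Lemma 1 to the disjoint sets
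$$S_q=\bigcup_{j\in\{2q-1,\,2q\}}W_i(w_kj),\qquad q=1,\dots,D+1 .$$
It yields an index $q$ and an $S_q$-universal fiber $X_{k+1}^i\subset X_k^i$ of $M_k$.

The action $x_N((k+1)L)$ is part of $M_k$, so its first $\nu$ entries take a constant value $\hat y_{k+1}$ on this fiber. By (2), one of the two letters $j\in\{2q-1,2q\}$ satisfies
$$\|\hat y_{k+1}-c_{w_kj}\|\ge r_{k+1}.\tag{5}$$
Put $w_{k+1}=w_kj$ and $X_{k+1}^{i'}=\{a\in X_k^{i'}:a_{w_k}=j/b\}$. Since $w_k\in W_{i'}$, part 2) of Lemma 1 gives (a) for both players. Property (b) holds by construction.

By compactness, some $(a^1,a^2)$ lies in every $X_k^1\times X_k^2$. For this game, (5) and Lemma 2 give $\|x_N(kL)-x_N^*\|\ge r_k-r_k/2$ for all $k\ge1$. ∎

From now on, $(\mathfrak C,\nu)$ denotes either $(\mathfrak A,n)$, or $(\mathfrak Q,n-1)$ with $n\ge2$.

**Theorem 1.** For every $d$-state protocol for $\mathfrak C$, there is a game in $\mathfrak C$ such that, on the relay network,
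$$\|x(kL)-x^*\|\ge\tfrac12\Big[480N(2Nd)^{1/\nu}\Big]^{-k}\qquad\forall k\ge1 .$$
For $\mathfrak C=\mathfrak Q$, the costs can be taken to be the fixed ones in (4), with only $U_1$ and $U_2$ depending on the protocol.

*Proof.* Apply Proposition 1 with $p=0$ and $\eta=1/(240N)$. ∎

### B. A protocol that attains the bound

Let $K=1+l\hat\theta/\mu$ and $\Psi(s)=\frac1N\sum_i\psi_i(s)-s$.

**Lemma 3.** In $\mathfrak A$, $R_i(s)$ is $(\hat\theta/\mu)$-Lipschitz in $s$ and continuous in $(\omega_i,s)$. Moreover, $R_i(\sigma^*)=x_i^*$ and
$$K^{-1}\|s-\sigma^*\|\le\|\Psi(s)\|\le K\|s-\sigma^*\| .\tag{6}$$

*Proof.* Adding the inequalities that define $R_i(s)$ and $R_i(s')$ gives the Lipschitz bound. When the data and $s$ converge, every limit point of the responses solves the limiting inequality. Boundedness and uniqueness then give continuity.

The equilibrium inequality separates over the players, so $R_i(\sigma^*)=x_i^*$ and $\Psi(\sigma^*)=0$. This gives the right side of (6).

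For the left side, let $x=\mathrm{col}(R_i(s))$, so that $\Psi(s)=\sigma(x)-s$. The variational inequalities for $x$ and $x^*$ yield
$$\mu\|x-x^*\|^2\le(x-x^*)^{\rm T}\big(F(x)-\mathrm{col}(J_i(x_i,s))\big)\le\sqrt N\,\hat\theta\,\|\Psi(s)\|\,\|x-x^*\| .$$
Combine this with $\|s-\sigma^*\|\le\|\Psi(s)\|+lN^{-1/2}\|x-x^*\|$. ∎

The next lemma shrinks a ball known to contain $\sigma^*$. In the quadratic case, a response is constant along normal rays, so it suffices to sample it on a sphere. This is the source of the dimension $n-1$.

**Lemma 4.** There is a constant $C_1$, depending only on $n$ and the constants of Section II-A, with the following property. Let $m\ge1$ be an integer and $\rho>0$. From $\omega_i$ and a point $\hat s$, player $i$ can compute a *table* of at most $C_1m^\nu$ reals. From $\hat s$ and the $N$ tables, any player can compute a point $\hat s^+$ such that
$$\|\hat s-\sigma^*\|\le\rho\quad\Longrightarrow\quad\|\hat s^+-\sigma^*\|\le C_1\rho/m .$$
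The tables and $\hat s^+$ depend continuously on the game in $\mathfrak C$ and on $\hat s$.

*Proof.* All nets below are fixed in advance and translated with the center of their ball.

*Step 1: the new center.* Suppose that the tables give continuous approximations $\tilde\psi_i$ with $\|\tilde\psi_i-\psi_i\|\le\epsilon$ on $\mathbb B(\hat s,\rho)$. Let $\tilde\Psi$ be the resulting approximation of $\Psi$, and let $\Theta$ be an $\epsilon$-net of this ball. Define $\hat s^+$ as the weighted mean of the points $s\in\Theta$, with weights
$$\Big(\min_\Theta\|\tilde\Psi\|+\epsilon-\|\tilde\Psi(s)\|\Big)_+ .$$
The weights are continuous and sum to at least $\epsilon$. If the ball contains $\sigma^*$, then (6) bounds the minimum by $(K+1)\epsilon$. Each point of positive weight then has $\|\Psi(s)\|\le(K+3)\epsilon$. By (6) again,
$$\|\hat s^+-\sigma^*\|\le K(K+3)\epsilon .\tag{7}$$
It remains to achieve $\epsilon=O(\rho/m)$.

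*Step 2: the class $\mathfrak A$.* The table lists $\psi_i$ at the points $s_\iota$ of a $(\rho/m)$-net of $\mathbb B(\hat s,\rho)$ with at most $(3m)^n$ points. Let $\tilde\psi_i(s)$ be the mean of these values with weights $(2\rho/m-\|s-s_\iota\|)_+$. The error is at most $2K\rho/m$.

*Step 3: the class $\mathfrak Q$.* Write $J_i(x,s)=Ax-\beta(s)$ with $\beta$ affine. Let $\pi(y)$ be the unique $x\in U_i$ for which $y-Ax$ lies in the normal cone of $U_i$ at $x$. As in Lemma 3, $\pi$ is $\mu^{-1}$-Lipschitz and continuous in the data. We have $R_i=\pi\circ\beta$, so it suffices to approximate $\pi$ on $\mathbb B(\beta(\hat s),\hat\theta\rho)$.

Take a $(\hat\theta\rho/m)$-net $\{y_\iota\}$ of the boundary sphere of this ball, with $O(m^{n-1})$ points. The table lists the coefficients of $J_i$ and $\phi_i$, and the values $\pi(y_\iota)$. On the segment $\Sigma_\iota$ from $A\pi(y_\iota)$ to $y_\iota$, the map $\pi$ is constant.

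Put $\delta=\theta\hat\theta\rho/(\mu m)$. Let $y$ be in the ball, and suppose $y\ne A\pi(y)$. The ray from $y$ in the direction $y-A\pi(y)$ meets the sphere at a point $y'$ with $\pi(y')=\pi(y)$, and $y$ lies on the segment from $A\pi(y')$ to $y'$. If $y_\iota$ is the net point nearest to $y'$, the corresponding endpoints of this segment and of $\Sigma_\iota$ are within $\delta$ of each other. Thus every $y$ in the ball satisfies
$$\pi(y)=A^{-1}y\qquad\text{or}\qquad\Delta(y):=\min_\iota\mathrm{dist}(y,\Sigma_\iota)\le\delta .$$

Approximate $\pi(y)$ by the weighted mean of the values $\pi(y_\iota)$, with weights $(2\delta-\mathrm{dist}(y,\Sigma_\iota))_+$, and of $A^{-1}y$, with weight $(\Delta(y)-\delta)_+$. The weights are continuous and sum to at least $\delta$. Every value of positive weight is within $2\delta/\mu$ of $\pi(y)$. Applying $\phi_i$ gives $\epsilon=2l\delta/\mu$. ∎

Let $\hat s_0=0$, so that $\|\hat s_0-\sigma^*\|\le\rho_0$. For $m>C_1$, iterating Lemma 4 defines centers $\hat s_k$ and *level-$k$ tables*, with
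$$\|\hat s_k-\sigma^*\|\le\rho_k:=\rho_0(C_1/m)^k .$$

The players compute these centers as follows. Each keeps a *record*, consisting of a level $k$, the center $\hat s_k$, and some of the level-$k$ tables, always including its own. Initially it has level 0, only its own table, and the action $R_i(0)$. At each multiple of $h=\tau/(4N)$, all players perform three steps.

1. Read the records of the current in-neighbors. Adopt the highest level among these records and one's own, with its center and all available tables of that level. Add one's own table of that level.
2. If all $N$ tables are present, compute the next center, raise the level, and keep only one's own new table.
3. Apply the constant input $\dot x_i=(R_i(\hat s_k)-x_i)/h$, with the right side frozen at its present value, until the next sampling instant.

Step 3 keeps $x_i$ in $U_i$. The state comprises the action, the input and the record, with $N$ flags marking which tables are present. It has at most $C_2m^\nu$ entries, where $C_2$ also depends on $N$. At a sampling instant, $z_i$ denotes the state before the update, so (P1) holds. Levels and flags depend only on the network, so Lemmas 3 and 4 give (P2).

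**Proposition 2.** Under Assumption 3, every player has level at least $t/L-4$ at time $t$.

*Proof.* Let $S(j,k)$ be the set of players that either have level above $k$, or have level $k$ and hold the table of $j$. This set never shrinks, and a player who hears one of its members joins it. It contains $j$ once $j$ has level at least $k$. A player that belongs to $S(j,k)$ for every $j$ has level above $k$.

Divide time into *phases* of lengths in $[\tau,2\tau]$, on each of which the graph is constant. A phase contains at least $4N$ samples.

*Connected phases.* The least level rises every $N-1$ samples, so it rises by at least 4 during the phase.

*Disconnected phases.* We claim that all members of a component $\Gamma$ end the phase with the same record. Let $k$ be the highest level in $\Gamma$ at the start. Level $k+2$ cannot be reached, because the level-$(k+1)$ tables of players outside $\Gamma$ are unavailable. After $N-1$ samples, all members have level at least $k$. After $N-1$ more, either all hold the same level-$k$ record, which then stays fixed, or some member has level $k+1$. In the second case, after $2(N-1)$ further samples, all have level $k+1$ and hold exactly the tables of $\Gamma$. This proves the claim. In particular, every $S(j,k)$ ends the phase as a union of components.

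*Runs.* Consider a maximal run of disconnected phases that starts at time $t^0$ with least level $\ell^0$. For $t$ in the run, let $S_t(j,k)$ and $\ell_t$ be the set above and the least level at the end of the phase containing $t$.

If $S_t(j,k)$ is nonempty and proper, some edge leaves it during $[t,t+T]$. Provided $t+T$ is in the run, it follows that
$$|S_{t+T}(j,k)|>|S_t(j,k)| .\tag{8}$$

If $t\ge t^0+T$ and $k=\ell_t$, then $|S_t(j,k)|\ge2$ for every $j$. Indeed, if $j$ had level at least $k$ at time $t^0$, this follows from (8). Otherwise, $j$ first reached a level of at least $k$ in some phase of the run. It was not isolated in that phase, and its whole component ended the phase in $S(j,k)$.

Applying (8) up to $N-2$ times gives $\ell_{t+L}\ge\ell_t+1$, whenever $t\ge t^0+T$ and $t+L$ is in the run. Since $T\le L$, we get $\ell_t\ge\ell^0+(t-t^0)/L-2$ throughout the run.

Now follow the least level minus $t/L$ at phase boundaries. It starts at 0. A connected phase raises it by at least $4-2\tau/L\ge2$, and during a run it falls at most 2 below its starting value. Runs are separated by connected phases, so it is always at least $-2$. Since a phase lasts at most $2L$, the proposition follows. ∎

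**Theorem 2.** There is a constant $C$, depending only on $n$, $N$ and the constants of Section II-A, such that for all $d\ge n$,
$$\Big|(N-2)T\,\lambda^*(\mathfrak A,d)-\frac{\ln d}{n}\Big|\le C,$$
and, if $n\ge2$,
$$\Big|(N-2)T\,\lambda^*(\mathfrak Q,d)-\frac{\ln d}{n-1}\Big|\le C .$$

*Proof.* Theorem 1 gives $L\lambda^*\le\nu^{-1}\ln(2Nd)+\ln(480N)$.

For the converse, run the protocol above with $m=\lfloor(d/C_2)^{1/\nu}\rfloor$, and assume $m>C_1$. For $t\ge5L$, the action $x_i(t)$ lies on a segment between two points $R_i(\hat s_k)$, whose levels are at least the least level at time $t-2h$. By Proposition 2 and Lemma 3,
$$E(t)\le\sqrt N\,(\hat\theta/\mu)\,\rho_{\lceil t/L-5\rceil}.\tag{9}$$
Hence $L\lambda^*\ge\ln(m/C_1)\ge\nu^{-1}\ln d-C$. The bounded range of $d$ with $m\le C_1$ is covered by enlarging $C$, since $\lambda^*\ge0$. ∎

### C. Smooth responses

**Theorem 3.** Let $p\ge1$.

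1) For every $d$-state protocol for $\mathfrak S_p$, there are a game in $\mathfrak S_p$ and a constant $C'$ such that, on the relay network,
$$E(t)\ge\exp\big(-C'(p+1)^{t/L}\big)\qquad\forall t\ge0 .$$

2) For every sufficiently large $d$, there are a $d$-state protocol and $c'>0$ such that, for all games in $\mathfrak S_p$ and all networks satisfying Assumption 3,
$$E(t)\le\exp\big(-c'(p+1)^{t/L}\big)\qquad\text{for all large }t .$$

*Proof.* 1) Use family (3) with this $p$. There $\|\sigma^*\|\le1$, and $\psi_i(s)=-s-2N\nabla g_i(-s)$ on $\mathbb B(0,2)$. The derivatives of $g_w$ of order at most $p+1$ are $O(\eta r_k)$, so their series converge uniformly. Those of order $p+2$ are $O(\eta)$ and are supported in the disjoint shells. For small $\eta$, the whole family therefore lies in $\mathfrak S_p$. By (1), $\ln(1/r_k)=O((p+1)^k)$. Now apply Proposition 1.

2) Suppose $\|\hat s-\sigma^*\|\le\rho\le\frac12$, so that $\mathbb B(\hat s,\rho)\subset\mathbb B(\sigma^*,1)$. Fix a subset of the unit ball that is unisolvent for polynomials of degree at most $p$. Let the table list $\psi_i$ on the copy of this set scaled to $\mathbb B(\hat s,\rho)$. By Taylor's theorem, the interpolating polynomial has error $O(\rho^{p+1})$ on that ball. Then (7) gives $\|\hat s^+-\sigma^*\|\le C_3\rho^{p+1}$ for a constant $C_3$.

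Use Lemma 4 at level 0, with a fixed $m$ so large that $\rho_1\le\min\{\rho_0,\frac12\}$ and $C_3\rho_1^p\le\frac12$. Use the interpolation tables at all later levels, with $\rho_{k+1}=C_3\rho_k^{p+1}$. Then $C_3^{1/p}\rho_k\le2^{-(p+1)^{k-1}/p}$. Proposition 2 does not depend on the contents of the tables, so (9) applies and gives the claim. ∎

**Remark 3.** The protocol of [1] has $d=3n$. For $n\ge2$ we have $(6Nn)^{1/(n-1)}\le12N$. By Theorem 1, its worst-case exponent is therefore at most
$$\frac{\ln(5760N^2)}{(N-2)T},$$
even on quadratic games. This holds for every choice of $\alpha,\beta,\delta_1,\delta_2$, and for every time-varying or nonlinear redesign with $3n$ states that satisfies (P1) and (P2). By Theorem 2, doubling an already large optimal exponent requires roughly squaring the number of states.

**Remark 4.** For quadratic games, the obstruction needs both features that [1] combines.

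- If the action sets are boxes, as they always are for $n=1$, the data consist of finitely many numbers. Using them as level-0 tables gives $\hat s_1=\sigma^*$, and hence finite-time convergence under Assumption 3.
- If the network is fixed, connected and weight-balanced, multiply the vector field of [1] by $1/(1-t)$ on $[0,1)$ and stop at $t=1$. This reaches the equilibrium at time 1 for arbitrary action sets in our class.

**Remark 5.** The closest earlier lower bounds that we know differ from ours as follows.

1. The bounds in [8]–[10] count discrete rounds of algorithms restricted to span-type updates, on problems of large dimension. Theorem 1 allows arbitrary nonlinear updates in continuous time, and holds even for $n=1$ in $\mathfrak A$. The device of moving vertices one at a time between two stars comes from [10].
2. The bounds in [11], [12] count bits, whereas our states are real numbers of unlimited precision.
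3. Real messages are treated in [13], under differentiability assumptions and for the exact solution of a polynomial equation. Adaptive continuous measurements of a single unknown vector are studied in [14], [15]. We assume only continuity, and obtain a sharp rate for an interactive problem.

## IV. Conclusion

For constrained aggregative games over jointly connected networks, exponential convergence is the best guarantee available to protocols with finitely many states that depend continuously on the game. Private convex constraints alone force this when $n\ge2$. Under Assumptions 1–3, the optimal exponent grows logarithmically with the number of states, and its leading constant has been identified.

The protocol attaining it uses player labels, a common clock and exact local responses. The bounded term in Theorem 2, the optimal constant without Assumption 2, and the case of protocols that depend discontinuously on the data are not settled here.
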